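# A Short Proof of the Mean Estimation Bound for Graph Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a band-limited signal on a clustered graph can be estimated from a few nodes, provided that each cluster is sampled in proportion to its size. Shen and Cloninger (2026) quantified this by applying a sin Θ perturbation theorem to a basis of Laplacian eigenvectors. We give a proof that uses a single test vector, found by counting dimensions, together with Parseval's identity and the Cauchy–Schwarz inequality. It quotes no perturbation result, holds for every graph and every sample, and improves both terms of the bound. We also derive their companion result on cluster proportions from one exact identity, which shows that its remainder estimates need a correction.

## 1. Introduction

Surveys of social networks and measurements in sensor networks often aim at one number, the average of a function over the nodes of a graph. When observations are expensive, the function is averaged over a small set of nodes, called a *coreset*. One then needs to know which properties of the coreset keep the error small.

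Graph sampling methods include deterministic constructions (Anis et al., 2014; Cloninger and Mhaskar, 2021) and randomized ones (Puy et al., 2018). Quadrature for band-limited signals was studied by Linderman and Steinerberger (2020) and, on clustered graphs, by Pesenson (2023). Recently, Shen and Cloninger (2026) introduced a greedy method that reads only a few columns of the Laplacian at a time. Their analysis leads to the bound

$$
|\hat\mu_S-\mu|\le \sqrt K\,\|f\|_2\left(\epsilon\sqrt{2K}+\frac{4\|E\|_2}{\Delta\sqrt T}\right), \tag{1}
$$

which is their Theorem 3. Here the graph has $K$ clusters, and $f$ lies in the span of the first $K$ Laplacian eigenvectors. Its mean is $\mu$, and its mean over a coreset $S$ of size $T$ is $\hat\mu_S$. The cluster proportions of $S$ are correct up to $\epsilon$, the matrix $E$ is the Laplacian of the inter-cluster edges, and $\Delta$ is the spectral gap.

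The substance of (1) is that $f$ is nearly constant on each cluster. Such statements are usually proved either by matrix perturbation theory (Davis and Kahan, 1970; Yu et al., 2015), as Shen and Cloninger do, or by the structure theorems of spectral clustering (Peng et al., 2017; Macgregor and Sun, 2022). Both approaches compare two $K$-dimensional spaces. It is easy to see that cluster-constant signals are nearly band-limited, and a further argument is needed to reverse this relation.

We compare two lines instead. Given $f$, we choose one cluster-constant vector $g$ whose band-limited part is a multiple of $f$. The easy direction says that $g$ makes a small angle with the line through $f$. Since the angle between two lines is symmetric, this already gives the reverse statement.

This note contributes the following.

- We prove (1) at full strength by a self-contained argument of a few lines (Theorem 3, proved in Appendix B.3).
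- The same argument removes the factor $4\sqrt K$ from the second term. It also divides the first term by at least $\sqrt{2Kn_{\min}}$, where $n_{\min}$ is the smallest cluster size.
- We compute the expected inner products of the greedy method exactly, and obtain a corrected form of the cluster proportion theorem (Theorem 2). Theorem 3 does not depend on this part.

**Organization.** Section 2 fixes notation and Section 3 recalls the greedy method. Section 4 states the results, numbered to match those of Shen and Cloninger. Section 5 compares the proof with earlier arguments, and Section 6 concludes. The model assumptions and all proofs are in the appendices.

## 2. Preliminaries

### 2.1 Graph Laplacian and Clusters

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$, with adjacency matrix $A$, degrees $d_i$ and Laplacian $L=\operatorname{diag}(d_1,\dots,d_n)-A$. Fix orthonormal eigenvectors $u_0,\dots,u_{n-1}$ of $L$, with eigenvalues $0=\lambda_0\le\dots\le\lambda_{n-1}$.

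Partition $V$ into $K<n$ nonempty clusters $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$. As in Shen and Cloninger (2026), write $L=L^{\rm block}+E$, where $L^{\rm block}$ is the Laplacian of the edges inside clusters and $E$ is the Laplacian of the remaining edges. We write $\|E\|_2$ for the operator norm.

A vector $g\in\mathbb R^n$ is *cluster-constant* if it takes a single value $g_a$ on each $V_a$. These vectors form a space of dimension $K$. They are annihilated by $L^{\rm block}$, so

$$
Lg=Eg\qquad\text{for every cluster-constant } g. \tag{2}
$$

### 2.2 Graph Signals and Paley–Wiener Space

The Fourier coefficients of a signal $f\in\mathbb R^n$ are $\hat f_k=u_k^\top f$. By Parseval's identity,

$$
\|f\|_2^2=\sum_k\hat f_k^2,\qquad \|Lf\|_2^2=\sum_k\lambda_k^2\hat f_k^2. \tag{3}
$$

The *Paley–Wiener space* of band-limited signals is $PW_\omega(L)=\operatorname{span}\{u_k:\lambda_k\le\omega\}$. If $\lambda_{K-1}<\omega<\lambda_K$, it has basis $u_0,\dots,u_{K-1}$, and the gap $\Delta=\lambda_K-\lambda_{K-1}$ satisfies $0<\Delta\le\lambda_K$.

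## 3. Greedy Graph Coreset Selection

After $t$ steps, the method of Shen and Cloninger holds a set $\mathcal X_t$ of $t$ nodes and the residual

$$
\mathbf b_t=-\sum_{i\in\mathcal X_t}L_{:,i}.
$$

It draws a random batch of candidates and adds a previously unselected candidate $j$ that minimizes $|L_{:,j}^\top\mathbf b_t|$, breaking ties at random. It starts from $\mathcal X_0=\emptyset$ and returns $S=\mathcal X_T$.

## 4. Theoretical Analysis

Section 4.1 concerns the stochastic block model, described by Assumptions 1–3 in Appendix A. Section 4.2 contains the main theorem, which is deterministic.

### 4.1 Cluster Proportions

The inner products used by the method are sums of entries of $-L^2$. With the convention $q_{aa}=p_a$, one formula gives the expectation of every off-diagonal entry.

**Lemma 1 (Expected Entries of $L^2$).** Under Assumption 1, let $i\in V_a$ and $j\in V_b$ be distinct nodes, where $a=b$ is allowed. Then

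$$
\kappa_{ab}:=-\mathbb E[(L^2)_{ij}]=2q_{ab}(1-q_{ab})+\sum_{c=1}^K n_c\,(q_{ab}q_{ac}+q_{ab}q_{bc}-q_{ac}q_{bc}). \tag{4}
$$

Summing over the selected nodes gives the next result.

**Theorem 2 (Expected Inner Products and Cluster Size).** Under Assumptions 1–3, let $n$ be large enough that $q_{\max}\le p_{\min}$. Let $\mathcal X_t$ be a deterministic set of $t$ nodes, and put $m_a=|\mathcal X_t\cap V_a|$.

(i) For every $j\in V_a\setminus\mathcal X_t$,

$$
\mathbb E[L_{:,j}^\top\mathbf b_t]=m_an_ap_a^2+\eta_a,\qquad
|\eta_a|\le 2(1+nq_{\max})\bigl(m_ap_a+(t-m_a)q_{\max}\bigr). \tag{5}
$$

(ii) Suppose that $K$ is bounded and $m_a\ge1$. Then $\eta_a=o(m_an_ap_a^2)$ provided that

$$
(t-m_a)\,q_{\max}(1+nq_{\max})=o(m_an_ap_a^2). \tag{6}
$$

This condition holds whenever $t=O(m_a)$.

(iii) If

$$
\frac{m_a}{n_a}+\frac{|\eta_a|}{\omega_n^2}<\frac{m_b}{n_b}-\frac{|\eta_b|}{\omega_n^2},
$$

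then $|\mathbb E[L_{:,j}^\top\mathbf b_t]|<\mathbb E[L_{:,j'}^\top\mathbf b_t]$ for all unselected $j\in V_a$ and $j'\in V_b$.

Part (iii) says that the least represented cluster has the smallest expected inner product, up to the stated tolerance. This is the meaning that the original proof gives to selection "in expectation". Both that result and ours concern a set $\mathcal X_t$ fixed independently of the graph.

**Remark (Differences from the Original Statement).** Theorem 2 of Shen and Cloninger asserts that

$$
|\eta_a|\le m_a\,O(np_aq_{\max})+(t-m_a)\,O(nq_{\max}^2),
$$

and that $\eta_a=o(m_an_ap_a^2)$ with no further condition. The first assertion follows from (5) when $nq_{\max}$ is bounded away from zero. Formula (4) shows that neither assertion holds without restrictions.

- Let $nq_{\max}\to0$, $p_a\le1/2$ and $\emptyset\ne\mathcal X_t\subset V_a$. Then $\eta_a\ge m_ap_a$, so the first assertion fails. The original calculation factors $\mathbb E[d_iA_{ij}]$ although $d_i$ contains $A_{ij}$, and thereby loses the first term of (4).
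- Let $K=2$ and $0<q_{12}\le1/2$. Then $\eta_a\ge(t-m_a)q_{12}(1+nq_{12})$, so (6) is necessary for the second assertion.
- Take $K\to\infty$ clusters of equal size, with $p_a=p$, all inter-cluster probabilities equal to $p/K$, and $\emptyset\ne\mathcal X_t\subset V_a$. Then $\eta_a\ge(1-1/K)m_an_ap^2$, so the bound on $K$ cannot simply be dropped.

### 4.2 Mean Estimation on a Coreset

For a set $S$ of $T\ge1$ nodes, put

$$
\hat\mu_S=\frac1T\sum_{i\in S}f(i),\qquad
\mu=\frac1n\sum_{i\in V}f(i),\qquad
\epsilon_a=\frac{|S\cap V_a|}{T}-\frac{n_a}{n}.
$$

**Theorem 3 (Mean Estimation Error).** Let $f\in PW_\omega(L)$ with $\lambda_{K-1}<\omega<\lambda_K$. For every set $S$ of $T\ge1$ nodes,

$$
|\hat\mu_S-\mu|\le\|f\|_2\left(\sqrt{\sum_{a=1}^K\frac{\epsilon_a^2}{n_a}}+\frac{\|E\|_2}{\lambda_K}\sqrt{\frac1T-\frac1n}\right). \tag{7}
$$

In particular, if $|\epsilon_a|\le\epsilon$ for all $a$, then

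$$
|\hat\mu_S-\mu|\le\|f\|_2\left(\epsilon\sqrt{\frac K{n_{\min}}}+\frac{\|E\|_2}{\Delta\sqrt T}\right), \tag{8}
$$

and (1) holds.

Taking $S$ to be the output of the greedy method recovers the theorem of Shen and Cloninger with no added hypothesis. The first term of (7) cannot be improved: when $E=0$, the signal equal to $\epsilon_a/n_a$ on each $V_a$ is band-limited and gives equality.

## 5. Comparison with Existing Proofs

We know of no proof of (1) in the literature other than the original one. Known tools yield two shorter proofs, so we compare with those as well.

**The original proof.** Shen and Cloninger align the first $K$ eigenvectors of $L$ and $L^{\rm block}$ by an orthogonal matrix, estimate the sampling error of each eigenvector, and recombine the estimates. The alignment inequality is quoted from Chen and Lei (2018). It also appears in Yu et al. (2015, Theorem 2), whose proof uses Weyl's inequality, a lower bound for a Sylvester operator and a singular value decomposition. Our proof uses none of these steps.

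**The operator-norm sin Θ theorem.** Let $P$ and $Q$ be the orthogonal projections onto the cluster-constant and the band-limited signals. The argument of Davis and Kahan (1970) gives $\|(I-Q)P\|_2\le\|E\|_2/\lambda_K$. Mean estimation requires a bound on $\|(I-P)Q\|_2$. The two norms are equal because the ranks agree, but this is a separate result on pairs of projections or principal angles (Kato, 1976, Theorem I.6.34; Taslaman, 2014).

That route gives the same distance from $f$ to the cluster-constant signals as our inequality (10), so we do not claim that estimate as new. In our proof, the result on pairs of projections is replaced by the identity $\|f-cg\|_2^2=1-c^2$ for unit vectors with $c=f^\top g$.

**The structure theorem.** The closest elementary argument is that of Macgregor and Sun (2022, Theorem 1), which simplifies one of Peng et al. (2017). It bounds the high-frequency part of each of the $K$ cluster indicators. It then transfers these bounds to the $K$ eigenvectors by summing their squared inner products in two ways.

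Their statement concerns Rayleigh quotients of the normalized Laplacian. The argument can be adapted to prove (1) by using $\|Lg\|_2^2$ instead, and then applying Cauchy–Schwarz over the eigenvectors to reach $f$. Choosing the test vector according to $f$ removes both the double count and this recombination, along with the factor $\sqrt K$ that they cost.

**Borrowed ideas.** Our dimension count is the standard one from the proof of the Courant–Fischer theorem (Horn and Johnson, 2013, Section 4.2). Bounding the high-frequency part of a vector by its residual is the one-vector case of the Davis–Kahan argument. Writing a quadrature error as an inner product is also standard; see Linderman and Steinerberger (2020). Our contribution is to combine these steps so that one vector suffices.

## 6. Conclusion and Future Work

The mean estimation bound for graph coresets follows, in a stronger form, from comparing the signal with one cluster-constant vector. The proof applies unchanged to graphs with nonnegative edge weights. The bound takes the imbalances $\epsilon_a$ as given. Controlling them along an actual run of the greedy method, where the selected set depends on the graph, is a question that Theorem 2 leaves open.

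## References

- A. Anis, A. Gadde and A. Ortega. Towards a sampling theorem for signals on arbitrary graphs. *ICASSP*, 3864–3868, 2014.
- K. Chen and J. Lei. Network cross-validation for determining the number of communities in network data. *Journal of the American Statistical Association*, 113(521):241–251, 2018.
- A. Cloninger and H. N. Mhaskar. A low discrepancy sequence on graphs. *Journal of Fourier Analysis and Applications*, 27(5):76, 2021.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.
- R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.
- T. Kato. *Perturbation Theory for Linear Operators*, 2nd edition. Springer, 1976.
- G. C. Linderman and S. Steinerberger. Numerical integration on graphs: where to sample and how to weigh. *Mathematics of Computation*, 89(324):1933–1952, 2020.
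- P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. *ICML*, 2022. arXiv:2208.01724.
- R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM Journal on Computing*, 46(2), 2017. arXiv:1411.2021.
- I. Z. Pesenson. Exact positive cubature formulas via generalized sampling on combinatorial graphs. arXiv:2307.14610, 2023.
- G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst. Random sampling of bandlimited signals on graphs. *Applied and Computational Harmonic Analysis*, 44(2):446–475, 2018.
- Z. Shen and A. Cloninger. Scalable graph coreset selection via greedy sampling. arXiv:2607.27602, 2026.
- L. Taslaman. The principal angles and the gap. MIMS Preprint, University of Manchester, 2014.
- Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

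## Appendix A. Model Assumptions

These are the assumptions of Shen and Cloninger (2026). Only Lemma 1 and Theorem 2 use them. Limits are taken as $n\to\infty$.

**Assumption 1 (Block Model).** The entries $A_{ij}$ with $i<j$ are independent Bernoulli variables. The mean is $p_a$ for two nodes of $V_a$, and $q_{ab}=q_{ba}$ for nodes in different clusters $V_a$ and $V_b$.

**Assumption 2 (Weak Coupling).** The quantities $q_{\max}=\max_{a\ne b}q_{ab}$ and $p_{\min}=\min_ap_a$ satisfy $q_{\max}/p_{\min}\to0$.

**Assumption 3 (Balanced Degrees).** The product $n_ap_a$ has the same value $\omega_n$ for every cluster, and $\omega_n\to\infty$.

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 1

We have $-(L^2)_{ij}=(d_i+d_j)A_{ij}-\sum_{k\ne i,j}A_{ik}A_{jk}$. Expanding the degrees and using $A_{ij}^2=A_{ij}$ gives

$$
-(L^2)_{ij}=2A_{ij}+\sum_{k\ne i,j}\bigl(A_{ij}A_{ik}+A_{ij}A_{jk}-A_{ik}A_{jk}\bigr).
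$$

Each product involves two different pairs of nodes, so its factors are independent. The summand with $k\in V_c$ therefore has mean

$$
h_c=q_{ab}q_{ac}+q_{ab}q_{bc}-q_{ac}q_{bc}.
$$

Hence $\kappa_{ab}=2q_{ab}+\sum_cn_ch_c-h_a-h_b$. Since $h_a=h_b=q_{ab}^2$, this is (4). ∎

### B.2 Proof of Theorem 2

Keep the notation $h_c$ from B.1. If $a\ne b$, then $|h_c|\le2q_{\max}^2$ for every $c$, including $c=a$ and $c=b$. If $a=b$, then $h_a=p_a^2$, and $h_c=q_{ac}(2p_a-q_{ac})\in[0,2p_aq_{\max}]$ for $c\ne a$. Thus

$$
0\le\kappa_{aa}-n_ap_a^2\le2p_a(1+nq_{\max}),\qquad
|\kappa_{ab}|\le2q_{\max}(1+nq_{\max})\quad(a\ne b). \tag{9}
$$

Part (i) follows from (9) and the identity $\mathbb E[L_{:,j}^\top\mathbf b_t]=\sum_bm_b\kappa_{ab}$.

For (ii), note that $n=\sum_c\omega_n/p_c\le K\omega_n/p_{\min}$. So $1+nq_{\max}=o(\omega_n)$, and therefore $m_ap_a(1+nq_{\max})=o(m_an_ap_a^2)$. Condition (6) handles the other term in (5). If $t=O(m_a)$, then $(t-m_a)q_{\max}=O(m_ap_a)$, and (6) follows from the same estimate.

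For (iii), use $m_an_ap_a^2=\omega_n^2m_a/n_a$ to get

$$
\bigl|\mathbb E[L_{:,j}^\top\mathbf b_t]\bigr|\le\omega_n^2\frac{m_a}{n_a}+|\eta_a|<\omega_n^2\frac{m_b}{n_b}-|\eta_b|\le\mathbb E[L_{:,j'}^\top\mathbf b_t].\qquad∎
$$

### B.3 Proof of Theorem 3

By homogeneity, assume $\|f\|_2=1$.

**Step 1: Choose one cluster-constant vector.** The cluster-constant vectors form a space of dimension $K$, while $PW_\omega(L)\cap f^\perp$ has dimension $K-1$. Hence some cluster-constant unit vector $g$ is orthogonal to $PW_\omega(L)\cap f^\perp$. Its orthogonal projection onto $PW_\omega(L)$ is then $cf$, where $c=f^\top g\in[-1,1]$. By (3) and (2),

$$
\|f-cg\|_2^2=1-c^2=\sum_{k\ge K}\hat g_k^2\le\frac{\|Lg\|_2^2}{\lambda_K^2}=\frac{\|Eg\|_2^2}{\lambda_K^2}\le\frac{\|E\|_2^2}{\lambda_K^2}. \tag{10}
$$

**Step 2: Apply Cauchy–Schwarz.** Let $w=\frac1T\mathbf 1_S-\frac1n\mathbf 1_V$. Then $\hat\mu_S-\mu=w^\top f$ and $\|w\|_2^2=\frac1T-\frac1n$. Moreover, $w^\top g=\sum_a\epsilon_ag_a$ and $\sum_an_ag_a^2=1$. Therefore

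$$
|w^\top f|\le|w^\top g|+\|w\|_2\,\|f-cg\|_2\le\sqrt{\sum_{a=1}^K\frac{\epsilon_a^2}{n_a}}+\frac{\|E\|_2}{\lambda_K}\sqrt{\frac1T-\frac1n},
$$

which is (7). Since $n_a\ge n_{\min}$ and $\lambda_K\ge\Delta$, we obtain (8). Each term of (8) is at most the corresponding term of (1). ∎
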